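# One Bit per Latent: Causal Representation Learning from Interactions That Are Not Binary

Claude

*Autonomous unpublished manuscript*

## Abstract

BISCUIT (Lippe et al., 2023) learns causal variables by letting an agent's action reach each latent through a single learned bit. Its theory assumes that the true interactions are binary, which pushes and collisions are not. We ask what the method learns in that case. For additive Gaussian dynamics, we determine the global optimum of its population loss over all encoders in two limits. When contacts are rare, the optimum separates the causal variables for interactions of any strength and form, apart from an explicit exception. When interactions are weak, the problem reduces to one-bit transform coding. For sparse Gaussian forces, this gives a threshold at the order of one contact per time step: well below it the variables are separated, and well above it their $R^2$ scores tend to zero. For symmetric pushes on one variable at a time, the optimum is as entangled as possible.

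## 1 Introduction

Causal representation learning aims to recover the latent variables of an environment from observations such as images. Additive Gaussian noise is a difficult case. If actions shift the means of the variables, a prior with unrestricted access to the action fits every rotation of those variables equally well. Lippe et al. (2023) address this with a bottleneck: in their method, BISCUIT, each latent sees the action only through a binary interaction variable. Their analysis assumes that each true variable has two mechanisms and that the learned model matches the data exactly.

A collision, however, has a continuum of possible effects. Lippe et al. note this for their CausalWorld experiment, where collisions occur in about 5% of the frames. The method nevertheless reaches an $R^2$ score of 0.97. This raises a question about the estimator: **what does a one-bit bottleneck learn when the interactions are not binary?**

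Identifiability arguments that start from equality of likelihoods cannot answer it, since in general no model fits the data. We must compare all imperfect models, including those with nonlinear encoders, stochastic encoders and surplus latents. Our contributions are:

- We prove that the bottleneck identifies the causal variables under rare pushes with any continuous force distribution of finite variance. For arbitrary contact mechanisms, we give a condition for separation that is also necessary when there are surplus latents (Theorem 3.3).
- We reduce the case of weak interactions exactly to a finite-dimensional quantization problem (Theorem 4.1).
- We locate the contact rate at which separation breaks down for sparse Gaussian forces (Theorem 4.2), and exhibit natural interactions whose optimum is maximally entangled (Theorem 4.3).

## 2 Preliminaries

**Data.** Let $U=C^{t-1}$ be the previous state, $R=R^t$ the regime variable, and $C=C^t\in\mathbb R^K$ the current state, with $K\ge2$. We draw $U$ from a fixed distribution, then $R\sim\Pi(\cdot|U)$ in a standard Borel space $\mathcal R$, and then $C\sim P_{U,R}$. The learner observes $(g(U),R,g(C))$, where $g$ is Borel and injective.

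Without an interaction, $C$ has distribution
$$\gamma_u=\mathcal N(\mu(u),\mathrm{Id}).$$
We assume throughout that $\mu(U)$ is not concentrated on an affine hyperplane. We write $D(u,r)=\mathrm{KL}(P_{u,r}\|\gamma_u)$.

**Models.** A model with $M\ge K$ real latents consists of an encoder $q$, a decoder $d$, functions $f_i$ with values in $\{0,1\}$, and priors $Q_i$. The encoder, decoder and priors are arbitrary Markov kernels, so we may take $g$ to be the identity. With $Z'\sim q(\cdot|U)$, the loss is
$$\mathcal L=\mathbb E\,\mathrm{KL}\Big(P_{U,R}(dc)\,q(dz|c)\ \Big\|\ d(dc|z)\prod_{i=1}^M Q_i\big(dz_i\,|\,Z',f_i(R,Z')\big)\Big).$$
When densities exist, this is the BISCUIT objective (Lippe et al., 2023, Eq. 2) minus the conditional entropy of the data. For an invertible deterministic encoder, it is the excess negative log-likelihood.

We study two limits, each with a scale $\lambda\to0$.

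**Rare contacts ($\lambda=p$).** The space $\mathcal R$ is the disjoint union of $\{\varnothing\},\mathcal R_1,\dots,\mathcal R_K,\mathcal R_*$. The idle regime has $P_{u,\varnothing}=\gamma_u$. A regime $r\in\mathcal R_j$ replaces the $j$-th factor of $\gamma_u$ by an arbitrary distribution $\nu_{u,r}$. The set $\mathcal R_*$ contains all other regimes, such as simultaneous contacts.

On $\mathcal R_1\cup\dots\cup\mathcal R_K$ we have $\Pi=p\,\eta$, where $\eta$ is supported on that union and $\eta(\mathcal R_j|u)\le1$. Neither $\eta$ nor $\nu$ depends on $p$. We assume
$$\Pi(\varnothing|u)\ge\tfrac12,\qquad \mathbb E\!\int\! D(U,r)\,\eta(dr|U)<\infty,\qquad \mathbb E[D(U,R);R\in\mathcal R_*]=o(p).$$
This covers agents that touch one variable at a time and agents that touch the variables independently.

**Weak interactions ($\lambda=\epsilon^2/2$).** Here $P_{u,r}=\mathcal N(\mu(u)+\epsilon\,m(u,r),\mathrm{Id})$. The kernel $\Pi$ and the force $m=m(U,R)$ are fixed, with $\mathbb E[m|U]=0$ and $\mathbb E|m|^2<\infty$.

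## 3 Identifying Causal Variables from Rare Contacts

We first define what it means for an imperfect model to recover the variables. We then give an intuition and state the result. All proofs are in Appendix A.

### 3.1 Identifiability Class and Definitions

Following Lippe et al. (2023), we evaluate encoders on independently sampled variables. For $C\sim\mathcal N(0,\mathrm{Id})$ and $Z\sim q(\cdot|C)$, let $R^2_{ji}=\operatorname{Var}\mathbb E[C_j|Z_i]$, and set
$$R^2\text{-diag}=\max_{\sigma\text{ injective}}\frac1K\sum_{j=1}^K R^2_{j,\sigma(j)},\qquad \operatorname{pur}=\frac1K\sum_{i=1}^M\max_j R^2_{ji}.$$
The *purity* $\operatorname{pur}$ is at least $R^2$-diag. It does not penalize storing one variable in several latents.

**Definition 3.1.** A sequence of models, taken along $\lambda\to0$, is *near-optimal* if $\mathcal L\le\inf\mathcal L+o(\lambda)$. It *separates* the causal variables if $\operatorname{pur}\to1$, and *identifies* them if $R^2\text{-diag}\to1$.

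We will show that $\sum_iR^2_{ji}\to1$ along near-optimal sequences. The limiting purity therefore lies in $[1/K,1]$, and separation means that no latent mixes two variables.

A bit can flag a set $A\subseteq\mathcal R_j$ of contacts. Let $\nu_{u,A}$ be the average of $\nu_{u,r}$ over $r\in A$ under $\eta(\cdot|u)$. The value of one bit for variable $j$ is
$$a_j(u)=\max_{A\subseteq\mathcal R_j}\ \eta(A|u)\,\mathrm{KL}\big(\nu_{u,A}\,\|\,\mathcal N(\mu_j(u),1)\big).$$

**Definition 3.2.** If $a_j(u)>0$, let $B_j(u)$ be the set of $b$ such that $\nu_{u,A}=\mathcal N(\mu_j(u)+b,1)$ for some maximizing $A$. If $a_j(u)=0$, let $B_j(u)=\mathbb R\setminus\{0\}$. Two variables $j\ne k$ are *resonant* if there are constants $t_-<0<t_+$ such that, for almost every $u$,
$$B_j(u)\cap t_-B_k(u)\ne\emptyset\quad\text{and}\quad B_j(u)\cap t_+B_k(u)\ne\emptyset .$$

Resonance requires the best contacts to flag to be exact translations, with fixed ratios of both signs across states.

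### 3.2 Intuition: Pushing in Four Directions

Let $K=2$, and suppose that every action adds one of $\pm be_1,\pm be_2$ to the state. Each true variable has three mechanisms. Each rotated variable $(C_1\pm C_2)/\sqrt2$ has only two, because it always moves by $\pm b/\sqrt2$. The rotated representation thus has zero loss at every strength $b$, and the bottleneck prefers it to the truth.

With rare contacts, one value of each bit must cover the idle regime, and the other can flag a set of contacts. Suppose that latent $i$ carries a share $s_i$ of the variance of $C_j$, with $\sum_is_i=1$. By the logarithmic Sobolev inequality, it sees at most a share $s_i$ of the relative entropy that a contact on $C_j$ creates. Spreading the variable over several latents therefore gains nothing, and it loses something unless the flagged contacts are an exact translation.

### 3.3 Identifiability Result

**Theorem 3.3.** *In the limit of rare contacts, assume $\mathbb P(a_j(U)>0,\ a_k(U)>0)>0$ for all $j\neq k$.*

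1. *(**Separation**) If no pair is resonant, every near-optimal sequence separates the causal variables.*
2. *(**Identification**) It also identifies them if, in addition, one of the following holds:*
   - *A. $M=K$.*
   - *B. Each $B_j(U)$ is empty with positive probability.*
3. *(**Converse**) If some pair is resonant and $M>K$, some near-optimal sequence does not separate the causal variables.*

Condition B already excludes resonance. It covers the case that motivated our question.

**Corollary 3.4.** *Suppose that a contact on variable $j$ adds a force $s_j(u,r)$ to it, and that this force has no atoms under $\eta(\cdot|u)$. Suppose also that, for any two variables, both have positive contact mass on a set of states of positive probability. Then every near-optimal sequence identifies the causal variables, for every $M\ge K$.*

Indeed, the convolution of an atomless distribution with $\mathcal N(0,1)$ is never a unit-variance Gaussian. Hence $a_j(u)>0$ and $B_j(u)=\emptyset$ whenever $\eta(\mathcal R_j|u)>0$.

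In this setting, a prior with full access to $R$ fits every rotation exactly. Identification comes from the restriction to one bit, although the data violate that restriction.

## 4 Weak Interactions

We now allow contacts to be frequent and simultaneous.

### 4.1 Reduction to One-Bit Quantization

A *splitting* is a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_M)$ of positive semidefinite $K\times K$ matrices with sum $\mathrm{Id}$. For example, a rotation with rows $w_i$ gives $\Sigma_i=w_iw_i^\top$. Write $|x|_S^2=x^\top Sx$, and let
$$\kappa_u(S)=\sup_{b_0,b_1\in\mathbb R^K}\mathbb E\Big[|m|_S^2-\min_{\ell\in\{0,1\}}|m-b_\ell|_S^2\ \Big|\ U=u\Big].$$
Thus $\kappa_u(ww^\top)$ is the variance of $\langle w,m\rangle$ that a two-level quantizer can explain.

**Theorem 4.1.** *In the limit of weak interactions, the possible subsequential limits of $(R^2_{ji})$ along near-optimal sequences are exactly the matrices $((\Sigma_i)_{jj})$, where $\Sigma$ maximizes $\sum_i\mathbb E\,\kappa_U(\Sigma_i)$ over all splittings.*

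### 4.2 How Rare Must Contacts Be?

Suppose each variable is touched independently with a fixed probability $p$, so that there are $Kp$ contacts per step on average.

**Theorem 4.2.** *Let $m_j=\delta_j(U)\,\xi_jG_j$, where $\xi_j\sim\mathrm{Bern}(p)$, $G_j\sim\mathcal N(0,1)$ and $U$ are all independent. Assume $0<p\le\frac12$ and $1\le|\delta_j|\le\Lambda$. As $\epsilon\to0$, every near-optimal sequence satisfies the following.*

1. *(**Many contacts**)*
$$\limsup\operatorname{pur}\le\Lambda^2\Big(\frac{320}{Kp}+\frac{18}{\sqrt K}\Big).$$
2. *(**Few contacts**) Suppose there is $\theta>0$ such that $\mathbb P\big(\big|\log|\delta_j(U)/\delta_k(U)|-t\big|\ge\theta\big)\ge\theta$ for all $j\ne k$ and $t\in\mathbb R$. Then, for a constant $c_\theta$ depending only on $\theta$,*
$$\liminf\operatorname{pur}\ge1-c_\theta\Lambda^2Kp .$$

The hypothesis of part 2 is a pairwise analogue of the time variability of Lippe et al. It holds for some $\theta$ whenever no ratio $|\delta_j/\delta_k|$ is almost surely constant. For fixed $\theta$ and $\Lambda$, the limiting purity tends to 1 as $Kp\to0$ and to 0 as $Kp\to\infty$. In particular, every fixed contact probability fails once there are enough variables, however many latents are used.

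Both extremes also occur exactly at finite $K$.

**Theorem 4.3.** *In the limit of weak interactions:*

1. *(**Symmetric pushes**) Let $m=Se_J$, where $J$ is uniform on $\{1,\dots,K\}$ and independent of $(U,S)$. Let $S$ be symmetric given $U$ and not almost surely zero. If $M\ge2K$, every near-optimal sequence has $\operatorname{pur}\to1/K$, the smallest possible value.*
2. *(**Uniform forces**) Let $m_j=\delta_j(U)S_j$, where $\delta_j\ne0$ and the $S_j$ are uniform on $[-1,1]$, independent of each other and of $U$. Then every near-optimal sequence separates the causal variables.*

Part 1 holds for every symmetric force distribution, and $M=2K$ is the size used in the Voronoi experiments of Lippe et al. It is consistent with Corollary 3.4 because here the strength tends to zero at a fixed contact rate.

## 5 Related Work

**Causal Representation Learning.** Identifiability has been derived from auxiliary variables (Khemakhem et al., 2020), sparse action graphs (Lachapelle et al., 2024), unknown multi-node interventions under linear mixing (Lee et al., 2026), and sufficiently diverse actions (Liu et al., 2026). Like the closest work, Lippe et al. (2023), these results use a model class that contains the true dynamics. Our Lemma A.2 starts from the likelihood-ratio argument of Khemakhem et al. and extends it to approximate fits.

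**Misspecified Models.** Amari et al. (1997) study the local stability of linear ICA with incorrect source densities. Buchholz and Schölkopf (2024) obtain approximate identifiability for nearly isometric mixing, and Li et al. (2026) for perturbed conditional independence of the observations. Those two works control the size of the violation. In our limits the total loss is small, but the unmodelled part of the interactions can be of the same order as the part that selects the representation. We know of no earlier characterization of the global optimum for a misspecified interaction bottleneck.

**One-Bit Quantization.** The objective in Theorem 4.1 is a transform coding problem (Effros et al., 2004). Bhadane and Wagner (2022) study the best direction for a single bit. The preference of one-bit codes for rotating sparse sources appears in Kögler et al. (2024), who analyze gradient descent for a two-layer sign autoencoder and compare the identity with a random rotation. We derive the quantization problem from a likelihood over arbitrary encoders, and we bound all of its maximizers.

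## 6 Conclusion

A one-bit bottleneck can identify causal variables whose interactions are far from binary. It does so under rare contacts with continuous forces, while many simultaneous sparse forces can make an entangled representation optimal.

Our results concern population optima in two limits and give no rate of convergence. They assume scalar variables, Gaussian idle dynamics, unrestricted priors and a fixed distribution of previous states. They therefore suggest an explanation for the CausalWorld result without covering that experiment. The general case of strong, frequent interactions remains open.

## Appendix A: Proofs

### A.1 Glossary and Standard Facts

| Symbol | Meaning |
|---|---|
| $\mathbb E_u$ | Expectation when $C\sim\gamma_u$ is passed through the encoder |
| $\bar D(u)$ | $\int D(u,r)\,\Pi(dr\mid u)$ |
| $L_r$ | $dP_{u,r}/d\gamma_u$ |
| $H_A$ | $\int_AL_r\,\Pi(dr\mid u)$ |
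| $h_A$, $h_*$ | $\int_AL_r\,\eta(dr\mid u)$, and $h_*=h_{\mathcal R}$ |
| $\operatorname{Ent}h$ | $\mathbb E_u[h\log h]-\mathbb E_uh\,\log\mathbb E_uh$ |
| $\Psi(x)$ | $(1+x)\log(1+x)-x$ |

**(F1) Convexity.** The functional $\operatorname{Ent}$ is convex and positively homogeneous, and conditioning does not increase it. It is subadditive, with finite equality exactly when the nonzero summands are proportional. Moreover, $\operatorname{Ent}H_A\le\int_AD\,d\Pi$ and $\operatorname{Ent}(1+x)\le\mathbb E_u\Psi(x)$.

**(F2) Continuity.** Suppose $0\le h_n\le h_*$, $\operatorname{Ent}h_*<\infty$, and $\mathbb E_u[h_n|\mathcal G_n]$ converges in law. Then its entropy converges to that of the limit. Indeed, with $\Theta(x)=(1+x)\log(1+x)$, both $x$ and $|x\log x|$ are at most $1+\Theta(x)$. Jensen's inequality bounds $\Theta(\mathbb E_u[h_n|\mathcal G_n])$ by the uniformly integrable family $\mathbb E_u[\Theta(h_*)|\mathcal G_n]$.

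**(F3) Contraction.** For independent standard Gaussians $G,G'$, let $\mathsf P_sh(G)=\mathbb E[h(\sqrt sG+\sqrt{1-s}\,G')|G]$. For $h\ge0$ of finite entropy,
$$\operatorname{Ent}\mathsf P_sh\le s\operatorname{Ent}h$$
(Gross, 1975; Bakry et al., 2014, Chapter 5). For $0<s<1$, equality holds exactly when $h$ is a multiple of some $e^{bx}$.

Exponentials give equality by direct computation. Conversely, equality at $s$ forces equality on $[s,1]$ by the semigroup property. Differentiating at an interior point $s'$ gives equality in the logarithmic Sobolev inequality for $\mathsf P_{s'}h$, whose only extremals are exponentials (Carlen, 1991). Finally, $\mathsf P_{s'}$ is injective and maps the exponentials onto themselves.

**(F4) The encoder of a splitting.** Given $\Sigma$, draw independent $N_i\sim\mathcal N(0,\Sigma_i)$ and set
$$Y_i=\Sigma_iC+N_i-\Sigma_i\sum_lN_l .$$
Then $\sum_iY_i=C$. If $C\sim\mathcal N(v,\mathrm{Id})$, a covariance computation shows that the $Y_i\sim\mathcal N(\Sigma_iv,\Sigma_i)$ are independent. We store $Y_i$ in one real latent, linearly if $\Sigma_i$ has rank at most one and by a Borel isomorphism otherwise. This encoder has $R^2_{ji}=(\Sigma_i)_{jj}$.

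### A.2 Proof Steps

The proof has four steps:

1. We bound the loss by a sum of contributions from individual latents (A.2.1).
2. We show that every model with small loss behaves like the encoder of a splitting (A.2.2).
3. We compute the limiting objective on splittings (A.2.3).
4. We prove a quantization inequality for the weak limit (A.2.4).

Section A.2.5 derives the theorems.

#### A.2.1 A latent lowers the loss only through its own bit

**Lemma A.1.** *Fix $z'$ and $u$ with $\bar D(u)<\infty$, and let $A_i=\{r:f_i(r,z')=1\}$. The loss conditional on $(U,Z')=(u,z')$ is at least*
$$\bar D(u)-\operatorname{Ent}H_{\mathcal R}-\sum_i\Big(\operatorname{Ent}\mathbb E_u[H_{A_i}|Z_i]+\operatorname{Ent}\mathbb E_u[H_{A_i^c}|Z_i]\Big).$$

*Proof.* All distributions below are conditional on $(u,z')$, so $R\sim\Pi(\cdot|u)$. Write $\hat I_i=f_i(R,z')$. The chain rule splits the loss into a decoder term and a prior term. The decoder term is at least $I(R;C|Z)$. The prior term is minimized by $Q_i=P_{Z_i|\hat I_i}$, where it equals
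$$\mathbb E\,\mathrm{KL}\Big(P_{Z|R}\,\Big\|\prod_iP_{Z_i}\Big)-\sum_iI(Z_i;\hat I_i)\ \ge\ I(R;Z)-\sum_iI(Z_i;\hat I_i).$$
The loss is therefore at least $I(R;C)-\sum_iI(Z_i;\hat I_i)$.

We have $I(R;C)=\bar D(u)-\operatorname{Ent}H_{\mathcal R}$. Also, $I(Z_i;\hat I_i)\le\mathbb E\,\mathrm{KL}(P_{Z_i|\hat I_i}\|Q)$ for every $Q$. Taking $Q$ to be the law of $Z_i$ under $\gamma_u$ gives the two entropy terms. ∎

#### A.2.2 Every model with small loss approaches a splitting

**Lemma A.2.** *Suppose $\mathcal L\to0$ and $\mathbb E\bar D(U)\to0$ along a sequence of models. There are a subsequence and a splitting $\Sigma$ with the following property. For every $v\in\mathbb R^K$, if $C\sim\mathcal N(v,\mathrm{Id})$ and $h(C)$ is integrable, then*
$$\mathbb E[h(C)|Z_i]\to\mathbb E[h(C)|Y_i]\ \text{ in law},\qquad\operatorname{Cov}\mathbb E[C|Z_i]\to\Sigma_i,$$
*where $Y$ is defined in (F4).*

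*Proof.* Let $P_n^v$ be the joint law of $(C,Z)$ for $C\sim\mathcal N(v,\mathrm{Id})$ under the $n$-th encoder. Pinsker's inequality gives a subsequence along which, for almost every $u$, $P_n^{\mu(u)}$ is within $o(1)$ in total variation of $Q_{n,u}(dz)\,d_n(dc|z)$ for some product measure $Q_{n,u}$. Choose such states $u_0,\dots,u_K$ whose means $v_k=\mu(u_k)$ are affinely independent.

**The state is approximately a sum.** Let $\rho_k$ and $\tilde\rho_k$ be the densities of $P_n^{v_k}$ and $Q_{n,u_k}d_n$ with respect to a common measure. Under $P_n^{v_0}$,
$$\mathbb E\,|\tilde\rho_k/\rho_0-\rho_k/\rho_0|\to0,\qquad \rho_k/\rho_0=\exp(\langle v_k-v_0,C\rangle+\text{const}).$$
The latter ratio has a fixed law on $(0,\infty)$. Hence $\log(\tilde\rho_k/\tilde\rho_0)-\log(\rho_k/\rho_0)\to0$ in probability.

The decoder cancels in $\tilde\rho_k/\tilde\rho_0$, so this ratio is a product of functions of single latents. Solving the $K$ linear equations for $C$ gives vectors $Y_{n,i}=\phi_{n,i}(Z_i)\in\mathbb R^K$ such that
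$$C-\sum_iY_{n,i}\to0\quad\text{in }P_n^{v_0}\text{-probability}.$$

**The summands become Gaussian.** Under $Q_{n,u_0}$ the $Y_{n,i}$ are independent, and their sum converges in law to $\mathcal N(v_0,\mathrm{Id})$. The factors of a tight sequence of convolutions are tight after translation (Parthasarathy, 1967, Theorem III.2.2). After translations that sum to zero, we may thus pass to a subsequence along which every $Y_{n,i}$ converges in law.

Independent summands of a Gaussian vector are Gaussian (Cramér, 1936). The limiting covariances form a splitting $\Sigma$. One more translation makes the limiting means $\Sigma_iv_0$.

**The same splitting works for every mean.** Put $x=v-v_0$ and $\ell_i(y)=\exp(\langle x,y-\Sigma_iv_0\rangle-\frac12|x|^2_{\Sigma_i})$. The density $\ell(C)=dP_n^v/dP_n^{v_0}$ satisfies $\ell(\sum_iy_i)=\prod_i\ell_i(y_i)$. Its law under $P_n^{v_0}$ does not depend on $n$, so it is uniformly integrable. Consequently, under $P_n^v$, the vector $(C,Y_{n,1},\dots,Y_{n,M})$ converges in law to the one in (F4).

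The law of $Z$ under $P_n^v$ is also within $o(1)$ of a product measure. To see this, replace $\ell(C)$ by $\prod_i\min(\ell_i(Y_{n,i}),\beta)$. The limiting $L^1$ error tends to zero as $\beta\to\infty$. For fixed $\beta$, replacing the law of $Z$ by $Q_{n,u_0}$ costs $o(1)$ and yields a product measure. Now let $\beta$ grow slowly and normalize.

**Conditional expectations converge.** Let $h$ be bounded and Lipschitz, and put $\bar h(y)=\mathbb E\,h(y+\sum_{l\ne i}Y_l)$. The preceding two paragraphs give
$$\mathbb E[\chi(Z_i)h(C)]=\mathbb E[\chi(Z_i)\bar h(Y_{n,i})]+o(1)$$
uniformly over measurable $\chi$ with $|\chi|\le1$. Thus $\mathbb E[h(C)|Z_i]-\bar h(Y_{n,i})\to0$ in $L^1$, which proves the first claim for such $h$. It extends to integrable $h$ because conditioning is an $L^1$ contraction. For linear $h$, the squares are uniformly integrable by Jensen's inequality, which proves the second claim. ∎

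#### A.2.3 The limiting objective

Define $\Phi(\Sigma)=\sum_i\mathbb E\,\Phi_U(\Sigma_i)$, where
$$\Phi_u(\Sigma_i)=\begin{cases}\sup_A\operatorname{Ent}\mathbb E_u[h_A|Y_i]&\text{for rare contacts},\\ \kappa_u(\Sigma_i)&\text{for weak interactions}.\end{cases}$$
By (F2), the first supremum may be restricted to a countable generating algebra. The supremum defining $\kappa_u$ may be restricted to rational levels. Both are therefore measurable in $u$ and admit measurable approximate maximizers.

**Lemma A.3.** *In either limit, every near-optimal sequence has a subsequence along which $R^2_{ji}\to(\Sigma_i)_{jj}$ for a maximizer $\Sigma$ of $\Phi$. Every maximizer arises in this way.*

*Proof.* Define the *gain* of a model as $(\mathbb E\bar D(U)-\mathcal L)/\lambda$.

**Every splitting is attainable.** Use the encoder (F4) and decode by summing. The previous latents then determine $u$.

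For rare contacts, let bit $i$ flag a set $A_i(u)\subseteq\bigcup_j\mathcal R_j$. When the bit is off, use the prior $\mathcal N(\Sigma_i\mu(u),\Sigma_i)$. When it is on, reweight this prior by $\mathbb E_u[h_{A_i}|Y_i]/\eta(A_i|u)$. The conditional loss is exactly
$$\bar D(u)-p\sum_i\operatorname{Ent}\mathbb E_u[h_{A_i}|Y_i].$$

For weak interactions, use the priors $\mathcal N(\Sigma_i(\mu(u)+\epsilon b_{i\ell}),\Sigma_i)$ and let the bit select the nearer level. The loss is $\lambda\sum_i\mathbb E\min_\ell|m-b_{i\ell}|^2_{\Sigma_i}$.

In both cases, the gain can be made arbitrarily close to $\Phi(\Sigma)$. In particular, near-optimal sequences have $\mathcal L=O(\lambda)$, so Lemma A.2 supplies a subsequence and a splitting $\Sigma$. It remains to show that the upper limit of the gain along this subsequence is at most $\Phi(\Sigma)$. This makes $\Sigma$ a maximizer and shows that the optimal gain tends to $\max\Phi$, which proves both claims.

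**Upper bound for rare contacts.** Let
$$e_p(u)=\mathbb E_u\Psi(2ph_*)+\int_{\mathcal R_*}D\,d\Pi .$$
For $p\le\frac12$ and $x\geq0$, we have $\Psi(2px)/p\le2\Psi(x)\le2+2x\log x$. Also, $\mathbb E_u[h_*\log h_*]\le\int D\,d\eta+K\log K$. Dominated convergence therefore gives $\mathbb E\,e_p(U)=o(p)$.

Write $H_A=\Pi(\varnothing|u)\mathbf 1_{\{\varnothing\in A\}}+ph_A+H_{A\cap\mathcal R_*}$. By (F1) and $\Pi(\varnothing|u)\ge\frac12$, we obtain $\operatorname{Ent}H_{\mathcal R}\le e_p(u)$. Likewise, if $\varnothing\notin A$,
$$\operatorname{Ent}\mathbb E_u[H_A|Z_i]+\operatorname{Ent}\mathbb E_u[H_{A^c}|Z_i]\le p\operatorname{Ent}\mathbb E_u[h_A|Z_i]+e_p(u).$$

Now fix $u$ and any sequence of sets $A_n$. Along a subsequence, $\mathbf 1_{A_n}$ converges weak-$*$ in $L^\infty(\eta)$ to some $\varphi$ with values in $[0,1]$. Then $h_{A_n}$ converges almost everywhere and in $L^1$ to
$$h=\int\varphi(r)L_r\,\eta(dr|u)=\int_0^1h_{\{\varphi>t\}}\,dt .$$
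Lemma A.2, (F2) and convexity give
$$\operatorname{Ent}\mathbb E_u[h_{A_n}|Z_i]\to\operatorname{Ent}\mathbb E_u[h|Y_i]\le\Phi_u(\Sigma_i).$$
These entropies are bounded by the integrable function $\int D\,d\eta$. Lemma A.1 and the reverse Fatou lemma now give the bound on the gain. The same compactness argument, with $Y_i$ or $C_j$ in place of $Z_i$, shows that the suprema defining $\Phi_u$ and $a_j(u)$ are attained.

**Upper bound for weak interactions.** Condition on $U=u$. Fix $\beta>0$ and put $t_\beta=\mathbb E[|m|^2;|m|>\beta]$. For a set $A$, let $A'=A\cap\{|m|\le\beta\}$ and $b=\mathbb E[m|A']$, omitting null sets $A'$. Uniformly in $A$,
$$H_{A'}/\Pi(A'|u)=1+\epsilon\langle b,C-\mu(u)\rangle+O_\beta(\epsilon^2)\quad\text{in }L^3(\gamma_u).$$
Let $S=\operatorname{Cov}\mathbb E_u[C|Z_i]\preceq\mathrm{Id}$. Since $\Psi(x)\le(x^2+|x|^3)/2$ for $x\ge-1$, (F1) yields
$$\lambda^{-1}\operatorname{Ent}\mathbb E_u[H_A|Z_i]\le\Pi(A'|u)|b|_S^2+\mathbb E[|m|^2;A\setminus A']+O_\beta(\epsilon).\tag{1}$$

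The first term on the right equals $\mathbb E[|m|_S^2-|m-b|_S^2;A']$. On $\{|m|>\beta\}$, this integrand is at least $-3|m|^2$. The sum of (1) for $A$ and $A^c$ is therefore at most $\kappa_u(S)+4t_\beta+O_\beta(\epsilon)$.

The function $\kappa_u$ is Lipschitz, and $S\to\Sigma_i$ by Lemma A.2. Letting $\epsilon\to0$ and then $\beta\to\infty$ bounds the contribution of latent $i$ by $\kappa_u(\Sigma_i)$. Applying (1) with $A=\mathcal R$ and $C$ in place of $Z_i$ gives $\operatorname{Ent}H_{\mathcal R}=o(\lambda)$, because $m$ is centered. The conditional gain is at most $\mathbb E[|m|^2|U]$, so Lemma A.1 and the reverse Fatou lemma finish the proof. ∎

#### A.2.4 A random scale makes quantization harder

For a centered, square-integrable scalar $F$, let $\kappa(F)$ be the largest variance explained by a two-level quantizer. Equivalently,
$$\kappa(F)=\sup_A\frac{\mathbb E[F;A]^2}{\mathbb P(A)(1-\mathbb P(A))}.$$
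An optimal quantizer exists and assigns each point to its nearest level (Graf and Luschgy, 2000, Section 4). For nonzero symmetric $F$, we may thus take $A=\{F>t\}$ with $t\ge0$. A standard Gaussian has $\kappa=2/\pi$ (Max, 1960).

**Lemma A.4.** *Let $S$ be symmetric and not almost surely zero, and let $V\ge0$ be independent of $S$, both square-integrable. Then $\kappa(VS)\le\kappa(S)\,\mathbb EV^2$, with equality exactly when $V$ is constant. For a standard Gaussian $G$ independent of $V$,*
$$\mathbb EV^2-\operatorname{Var}V\ \le\ \tfrac\pi2\kappa(VG)\ \le\ \mathbb EV^2-\tfrac1{20}\operatorname{Var}V.\tag{2}$$

*Proof.* Normalize $\mathbb EV^2=1$. For an optimal threshold $t\ge0$, put
$$\alpha_V=\mathbb P(VS>t|V)\le\tfrac12,\qquad\alpha=\mathbb E\alpha_V,\qquad W^2=\frac{\alpha_V(1-\alpha_V)}{\alpha(1-\alpha)},\qquad\zeta^2=\frac{\operatorname{Var}\alpha_V}{\alpha(1-\alpha)},$$
with $W,\zeta\ge0$. Conditioning on $V$ gives $\kappa(VS)\le\kappa(S)(\mathbb EVW)^2$. Since $\mathbb EW^2=1-\zeta^2$,
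$$\mathbb EVW=1-\tfrac12\big(\zeta^2+\|V-W\|_2^2\big).$$
This proves the first inequality. Equality forces $\zeta=0$ and $V=W=1$.

The lower bound in (2) comes from the threshold $0$. For the upper bound, suppose first that $\alpha<\frac16$. Cauchy–Schwarz and symmetry give $\mathbb E[VG;VG>t]^2\le\alpha/2$. Hence $\kappa(VG)\le\frac35<\frac2\pi\cdot\frac{19}{20}$, which suffices because $\operatorname{Var}V\le1$.

If $\alpha\ge\frac16$, then $|W-1|\le|W^2-1|\le|\alpha_V-\alpha|/\alpha$, so $\|W-1\|_2^2\le5\zeta^2$. It follows that
$$\operatorname{Var}V\le\|V-1\|_2^2\le6\big(\zeta^2+\|V-W\|_2^2\big).$$
Thus $(\mathbb EVW)^2\le\mathbb EVW\le1-\frac1{12}\operatorname{Var}V$. ∎

#### A.2.5 Combining the steps

**Proof of Theorem 3.3.** By Lemma A.3, it suffices to describe the maximizers of $\Phi$. Fix $u$ and $i$, and let $A$ attain $\Phi_u(\Sigma_i)$. Put
$$A_j=A\cap\mathcal R_j,\qquad s_j=(\Sigma_i)_{jj},\qquad\psi_j=\mathbb E_u[h_{A_j}|Y_i].$$
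The function $h_{A_j}$ depends only on $C_j$, which is $Y_{ij}$ plus Gaussian noise of variance $1-s_j$ independent of $Y_i$. So $\psi_j$ depends only on $Y_{ij}$, and (F1) and (F3) give
$$\Phi_u(\Sigma_i)=\operatorname{Ent}\sum_j\psi_j\le\sum_j\operatorname{Ent}\psi_j\le\sum_js_j\operatorname{Ent}h_{A_j}\le\sum_js_ja_j(u).\tag{3}$$
Summing over $i$ gives $\Phi(\Sigma)\le\sum_j\mathbb Ea_j(U)$, and the coordinate projections attain this bound. A splitting is therefore a maximizer exactly when (3) is an equality for every $i$ and almost every $u$.

Fix a maximizer. If $s_j>0$ and $a_j(u)>0$, then $A_j$ attains $a_j(u)$ and $\psi_j$ is nonconstant. If also $s_j<1$, then (F3) gives
$$h_{A_j}\propto e^{b_jC_j},\qquad\psi_j\propto e^{b_jY_{ij}},\qquad b_j\in B_j(u).\tag{4}$$
In particular, $0<s_j<1$ implies $B_j(u)\ne\emptyset$ almost everywhere.

*Separation.* Suppose that some $\Sigma_i$ has $s_j,s_k>0$ with $j\ne k$. At a state where $a_j(u)$ and $a_k(u)$ are positive, equality in (3) makes $\psi_j$ and $\psi_k$ proportional. Nonconstant functions of different coordinates of a nondegenerate Gaussian pair cannot be proportional. Hence $Y_{ik}=tY_{ij}+\text{const}$, where $t=(\Sigma_i)_{jk}/s_j\ne0$.

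The positive semidefinite matrix $\mathrm{Id}-\Sigma_i$ then has a nonzero $(j,k)$ entry, so $s_j,s_k<1$. By (4), $b_j=tb_k$ wherever $a_j(u)$ and $a_k(u)$ are both positive. Together with the convention in Definition 3.2, this gives $B_j(u)\cap tB_k(u)\ne\emptyset$ almost everywhere.

Since $\sum_l(\Sigma_l)_{jk}=0$, another latent supplies a ratio $t$ of the opposite sign. The pair is thus resonant. Without resonance, each $\Sigma_i$ has at most one nonzero diagonal entry, and the purity is 1.

*Identification.* If $M=K$, then $K$ multiples of coordinate projections can sum to $\mathrm{Id}$ only if they are the $K$ projections themselves. Under condition B, (4) excludes diagonal entries in $(0,1)$. In both cases, $R^2$-diag equals 1.

*Converse.* For a resonant pair, let $w_\pm=\sqrt{c/|t_\pm|}\,(e_j+t_\pm e_k)$. The matrix $w_+w_+^\top+w_-w_-^\top$ is diagonal. Choose $c$ so that its largest entry is 1. At most $K-1$ multiples of coordinate projections complete it to a splitting.

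For $w_\pm w_\pm^\top$, flag maximizing sets whose shifts satisfy $b_j=t_\pm b_k$, and flag nothing for a variable whose value at $u$ is zero. Every step of (3) is then an equality. The same holds for the remaining latents, since $B_j(u)$ and $B_k(u)$ are nonempty. This splitting is a maximizer with purity below 1. ∎

**Proof of Theorem 4.1.** This is Lemma A.3 for weak interactions. ∎

For the remaining proofs, a *refinement* of $\Sigma$ is a finite family of nonzero vectors $w$ obtained by writing each $\Sigma_i$ as a sum of matrices $ww^\top$. Every nonzero vector in the range of some $\Sigma_i$ occurs, up to scale, in a refinement. Let $F_w=\langle w,m\rangle$, with its law taken conditionally on $U$. As a supremum of linear functions, $\kappa_u$ is sublinear, so
$$\Phi(\Sigma)\le\sum_w\mathbb E\,\kappa(F_w),\qquad\sum_wF_w^2=|m|^2.\tag{5}$$

**Proof of Theorem 4.2.** Put $x_j=w_j\delta_j(u)$. Then $F_w$ has the law of $V_wG$, where $V_w^2=\sum_jx_j^2\xi_j$. Let $\Sigma$ be a maximizer.

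*Many contacts.* The discrete cosine basis is orthonormal and has $w_j^2\le2/K$. Each of its vectors satisfies
$$\operatorname{Var}V_w\le\frac{\operatorname{Var}(V_w^2)}{\mathbb EV_w^2}\le\max_jx_j^2\le\frac{2\Lambda^2}K.$$
Comparing $\Sigma$ with this basis through (2) and (5) shows that any refinement of $\Sigma$ has
$$\sum_w\mathbb E\operatorname{Var}(V_w|U)\le40\Lambda^2.\tag{6}$$

Let $y_w=\max_lw_l^2$ be attained at $j$, and let $V'$ be $V_w$ with the $j$-th term removed. Conditioning on $\xi_j$ and using Jensen's inequality,
$$\operatorname{Var}V_w\ge p(1-p)\Big(\mathbb E\Big[\sqrt{x_j^2+V'^2}-V'\Big]\Big)^2\ge\frac p8\cdot\frac{x_j^4}{x_j^2+p|x|^2}\ge\frac p8\cdot\frac{y_w^2}{y_w+p\Lambda^2|w|^2}.$$
Put $y=\sum_wy_w$. Since $\sum_w|w|^2=K$, Cauchy–Schwarz and (6) give
$$\frac p8\cdot\frac{y^2}{y+p\Lambda^2K}\le40\Lambda^2 .$$
Hence $y\le\Lambda^2(320/p+18\sqrt K)$. The purity of $\Sigma$ is at most $y/K$, which proves part 1.

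*Few contacts.* By taking $c_\theta\ge1$, we may assume $Kp\le1$. For $b>0$, let $\Gamma(b)=\mathbb E(2bG-b^2)_+$. This function tends to zero at $0$ and at $\infty$. With $\varphi_0$ the standard Gaussian density, $\Gamma'(2t)=0$ exactly when
$$\frac12=\frac{t\,\mathbb P(G>t)}{\varphi_0(t)}=\int_0^\infty e^{-s-s^2/(2t^2)}\,ds .$$
The integral increases strictly from 0 to 1, so $\Gamma$ has a unique maximizer $b_*$. Write $\Gamma_*=\Gamma(b_*)$. There is then $c>0$, depending only on $\theta$, such that $\Gamma_*-\Gamma(b)\ge c$ whenever $|\log(b/b_*)|\ge\theta/2$.

Take an optimal threshold $t\ge0$ for $F_w$. Let $\alpha=\mathbb P(F_w>t)\le Kp/2$ and $b=\mathbb E[F_w|F_w>t]$. Since $\alpha b^2\le\mathbb EF_w^2=p|x|^2$,
$$\kappa(F_w)=\frac{\alpha b^2}{1-\alpha}\le\mathbb E(2bF_w-b^2)_++Kp^2|x|^2 .$$
The integrand is at most $F_w^2$, so events with two or more contacts contribute at most $Kp^2|x|^2$. A single contact on $j$ contributes at most $px_j^2\Gamma(b/|x_j|)$. Put $d_j=\Gamma_*-\Gamma(b/|x_j|)\ge0$ for $w_j\ne0$. Then
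$$\kappa(F_w)/p\le(\Gamma_*+2Kp)|x|^2-\sum_jw_j^2d_j.\tag{7}$$

For distinct $j,k$ in the support of $w$, the hypothesis gives $d_j+d_k\ge c$ with probability at least $\theta$ over $U$. Therefore
$$\mathbb E\sum_jw_j^2d_j\ge\frac1{2|w|^2}\sum_{j\ne k}w_j^2w_k^2\,\mathbb E(d_j+d_k)\ge\frac{c\theta}2\Big(|w|^2-\max_jw_j^2\Big).$$
The coordinate projections, with levels $0$ and $b_*|\delta_j|$, achieve at least $p\Gamma_*\sum_j\mathbb E\delta_j^2$. By convexity, $\kappa_u(\Sigma_i)$ is at most the average of $\kappa(F_w)$ over $w\sim\mathcal N(0,\Sigma_i)$. Optimality of $\Sigma$ and (7) thus imply
$$\sum_i\mathbb E_{w\sim\mathcal N(0,\Sigma_i)}\Big[|w|^2-\max_jw_j^2\Big]\le\frac{4\Lambda^2K^2p}{c\theta}.\tag{8}$$

Let $\Delta_i=\operatorname{tr}\Sigma_i-\max_j(\Sigma_i)_{jj}$. Greedily divide the coordinates into two groups, each with diagonal sum at least $\Delta_i/2$. Let $T_1,T_2$ be the squared norms of $w$ on these groups. The integrand in (8) is at least $\min(T_1,T_2)$.

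The squared norm $T$ of a nonzero centered Gaussian vector satisfies $\mathbb Ee^{-sT}\le(1+2s\,\mathbb ET)^{-1/2}$. Markov's inequality with $s=25/\mathbb ET$ gives $\mathbb P(T\le\mathbb ET/50)\le\sqrt{e/51}<\frac14$. So with probability at least $\frac12$, both $T_1$ and $T_2$ are at least $\Delta_i/100$. The $i$-th term of (8) is therefore at least $\Delta_i/200$, and
$$1-\operatorname{pur}=\frac1K\sum_i\Delta_i\le\frac{800}{c\theta}\,\Lambda^2Kp .\qquad∎$$

**Proof of Theorem 4.3.** *Symmetric pushes.* Here $F_w$ has the law of $|w_J|S$. Lemma A.4 gives $\kappa(F_w)\le|w|^2\kappa(S)/K$. When $\kappa(S)>0$, equality holds exactly when $w$ is *flat*, meaning that all $|w_j|$ are equal. By (5), $\Phi\le\mathbb E\,\kappa(S)$.

Choose a power of two $n\in[K,2K)$ and $K$ columns of a Hadamard matrix of order $n$. The rows, divided by $\sqrt n$, give a splitting into flat vectors, which attains the bound. Consequently, at any maximizer, every vector in the range of each $\Sigma_i$ is flat. Each $\Sigma_i$ then has constant diagonal, and the purity is $1/K$.

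*Uniform forces.* Here $F_w$ is symmetric and log-concave, hence unimodal. By Khinchine's theorem, it has the law of $VS_1$ for some independent $V\ge0$ (Dharmadhikari and Joag-Dev, 1988, Chapter 1). Lemma A.4 gives
$$\kappa(F_w)\le\frac{\kappa(S_1)}{\mathbb ES_1^2}\,\mathbb EF_w^2,$$
with equality exactly when $F_w$ is uniform. If $w$ has two nonzero coordinates, then $F_w$ has a continuous density on $\mathbb R$ and is not uniform.

By (5), the coordinate projections are optimal. At any maximizer, every vector in the range of each $\Sigma_i$ must therefore lie on a coordinate axis, so the purity is 1. ∎
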